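# Decision Trees from Random Hyperplanes on Separable Data: The Gini Index is Costly but Entropy is Good

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear decision tree can be grown greedily by drawing, at each node, $k$ hyperplanes through $d$ random data points and keeping the one of lowest impurity. We ask how large the tree becomes, without hill-climbing or pruning, on $n$ red and blue points in general position in $\mathbb{R}^d$ that one hyperplane separates. Let $d\ge3$ be fixed, and let $k\to\infty$ with $k=n^{o(1)}$. We show that for the Gini index and the twoing criterion the worst-case expected size is $n^{\lfloor d/2\rfloor/(2d+1)+o(1)}$, whereas for entropy it is $n^{o(1)}$. Both upper bounds also hold in the plane.

## 1 Introduction

A linear decision tree classifies points of $\mathbb{R}^d$ by a sequence of hyperplane tests. Its *size* is its number of internal nodes. Such trees are usually built from the top down, each node taking the best of some candidate hyperplanes according to an *impurity measure* [2, 11].

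Goodrich, Mirelli, Orletsky and Salowe [7] proved that finding a smallest tree is NP-hard already in $\mathbb{R}^3$. They then proposed a *data-sensitive* choice of candidates for the greedy method: take $k$ hyperplanes, each through $d$ random points of the current node. They bounded the additive error of the best candidate, relative to an optimal split, for several impurity measures.

Their analysis concerns one node. In this paper we ask what the strategy does to the whole tree. We take the most favorable kind of input, which is also the kind used in several of their experiments: two classes that a single hyperplane separates. The optimal tree has size 1, and for large $k$ every split is within a small additive error of optimal. Must the greedy tree then be small?

Let $T(n,k)$ be the largest expected size of the tree over all separable sets of at most $n$ points in general position. The dimension $d$ is fixed, the tree is grown until its leaves are pure, and there is no hill-climbing or pruning. It turns out that $T(n,k)$ depends strongly on the impurity measure.

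### 1.1 The Gini Index is Costly

Put
$$\theta_d=\frac{\lfloor d/2\rfloor}{2d+1},$$
so that $\theta_3=1/7$, $\theta_4=2/9$ and $\theta_d\to1/4$. Let $d\ge3$ and $0<\varepsilon<\theta_d$. For the Gini index and the twoing criterion we prove that, for all sufficiently large $k$,
$$(n/k)^{\theta_d-\varepsilon}\ \le\ T(n,k)\ =\ O(n^{\theta_d+\varepsilon}).$$
Hence $T(n,k)=n^{\theta_d+o(1)}$ whenever $k\to\infty$ and $k=n^{o(1)}$. No subpolynomial number of candidates brings the exponent below $\theta_d$.

The trouble arises at nodes where one class is so rare that the additive error exceeds the impurity itself. There the Gini index prefers a thin, concentrated slice of the rare class to a wider cut that captures most of it. The exponent comes from a race between thin cuts, whose frequency is limited by the Clarkson–Shor bound [4], and wide cuts, whose frequency is guaranteed by separability.

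### 1.2 Entropy is Good

For entropy we prove that $T(n,k)=O(n^\varepsilon)$ for every $d\ge2$, every $\varepsilon>0$ and all sufficiently large $k$. The two measures are often regarded as nearly interchangeable [12], but here they differ by a power of $n$ on the same input.

The closest earlier comparison is that of Kearns and Mansour [9]. Under a weak-learning hypothesis they bound the size that a greedy tree needs in order to reach a given error, and they identify the curvature of the measure at nearly pure nodes as the deciding feature. Their bound is better for entropy than for the Gini index. Both bounds are superpolynomial in the inverse error, however, so at error below $1/n$ they exceed the trivial bound $n-1$.

For $k=1$ the splits are those of the random hyperplane search trees of Devroye, King and McDiarmid [5, 6], who study height and depth on unlabeled points. We know of no earlier nontrivial bound on $T(n,k)$ for large $k$.

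## 2 What One Random Candidate Can Do

Throughout, $d\ge2$, $\ell=\lfloor d/2\rfloor$ and $u=\lceil d/2\rceil$. Inputs are strictly separable by a hyperplane and have no $d+1$ points on a hyperplane.

### 2.1 The Procedure

Consider a node with point set $P$. If $P$ has one color, the node is a leaf. If it has both colors and $|P|\le d$, we use any hyperplane with points on both sides.

Otherwise we draw $k$ independent *candidates*, each the hyperplane through a uniformly random $d$-subset of $P$. Its $d$ points are assigned to sides by a tie-breaking rule, and a slight motion of the hyperplane realizes the assignment. The rule may be any function of the colored set and the subset that leaves both sides nonempty. Our results hold for every such rule. The *winner* is the candidate of lowest impurity, the earliest one if there are several, and we recurse on its two sides.

### 2.2 Scores

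Let $\rho\in(0,1)$ be the proportion of blue points in $P$. The *blue side* of a split is a side on which the proportion of blue points is at least $\rho$. Let $s$ be the fraction of $P$ on that side, and let $\beta$ be the fraction of the blue points on that side. Then
$$\beta\rho\le s\le\beta .$$

The blue proportions on the two sides differ by $\rho(\beta-s)/(s(1-s))$. It follows that the split lowers the Gini index by $2\rho^2G$ and has twoing value $4\rho^2G$, where
$$G=\frac{(\beta-s)^2}{s(1-s)} .$$
So both criteria maximize the *score* $G$, and we need not mention twoing again. Since $(\beta-s)/(1-s)\le\beta$,
$$G\le\frac{\beta^2}{s}\quad\text{always},\qquad G\ge\frac{\beta^2}{4s}\quad\text{if }s\le\beta/2. \tag{1}$$

For entropy, let the score $H$ be the decrease in entropy, in natural units, divided by $\rho$. This decrease is the mutual information between color and side. The blue points contribute
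$$\rho\Big(\beta\ln\frac\beta s+(1-\beta)\ln\frac{1-\beta}{1-s}\Big)$$
to it, and the bracket lies between $\beta\ln(1/s)-\ln2$ and $\beta\ln(1/s)$. The red points contribute between $0$ and $(1-\rho)\ln\frac1{1-\rho}\le\rho$. Therefore
$$|H-\beta\ln(1/s)|\le1. \tag{2}$$

### 2.3 Thin Cuts and Wide Cuts

In this subsection $n=|P|>d$, and the constants $C\ge1$ and $c>0$ depend only on $d$.

**Lemma 2.1:** *For every $t>0$, a random candidate has $s\le t$ with probability at most $Ct^u$.*

**Proof:** The probability is $0$ if $t<1/n$. Clarkson and Shor [4] show that $O(n^\ell(j+1)^u)$ of the hyperplanes spanned by $P$ have an open side with at most $j$ points. Take $j=\lfloor tn\rfloor$ and divide by $\binom nd$. □

The next lemma combines centerpoints with the counting of facets crossed by a line, which goes back to Clarkson [3] and Welzl [13]. We use two standard facts [8, 10].

- Every finite set has a *centerpoint*, a point such that each closed halfspace containing it contains at least a $1/(d+1)$ fraction of the set.
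- For ranges of bounded VC-dimension and fixed $\varepsilon$, a random sample of sufficiently large constant size is, with probability at least $3/4$, an *$\varepsilon$-net*. That is, it meets every range that holds an $\varepsilon$ fraction of the points.

**Lemma 2.2:** *If $C\rho\le t\le1$, then with probability at least $ct^d$ a random candidate has a side that holds at most $tn$ points and at least a $1/(d+1)$ fraction of the blue points.*

**Proof:** Since $1/n\le\rho\le1/C$, taking $C$ large makes $n$ large and makes the number $a$ of red points at least $n/2$. Let $o$ be a centerpoint of the red points and $z$ a centerpoint of the blue points. By separability, $z$ is outside the red convex hull.

Let $R$ be a random set of $r=\lceil C_1/t\rceil$ red points, where $C_1\ge8d$ is a large constant and $C$ is large enough that $r<a$. Every open halfspace with $o$ on its boundary holds at least $a/(d+1)-d$ red points. So with probability at least $3/4$, the point $o$ is interior to $\operatorname{conv}R$.

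Move $o$ and $z$ to nearby points $o'$ and $z'$ whose line misses every flat spanned by $d-1$ red points. Make the motion so small that neither point crosses a hyperplane spanned by red points. If $o'$ is interior to $\operatorname{conv}R$, let $F(R)$ be the facet through which the segment $o'z'$ leaves $\operatorname{conv}R$, and let $X$ be the number of red points strictly beyond it. Otherwise put $X=0$.

If a further random red point $p$ is beyond $F(R)$, then $p$ is one of the $d$ vertices of $F(R\cup\{p\})$. By symmetry this has probability at most $d/(r+1)$. Hence $\mathbb EX\le dn/(r+1)\le tn/8$, and $X\le tn/2$ with probability at least $3/4$.

Thus, with probability at least $1/2$, some $d$-subset of $R$ spans a hyperplane with an open side that contains $z'$ and at most $tn/2$ red points. At least a fraction $1/\big(2\binom rd\big)=\Omega(t^d)$ of the red $d$-subsets therefore have this property, and the red $d$-subsets are a constant fraction of all $d$-subsets.

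The closure of that side contains $z$, and the hyperplane contains no blue point. So the side holds at least a $1/(d+1)$ fraction of the blue points. After tie-breaking it holds at most $tn/2+d+\rho n\le tn$ points. □

The last lemma is a qualitative form of the guarantee in [7].

**Lemma 2.3:** *For every $\zeta>0$ there is a $p>0$ such that, if $n$ is large enough, a random candidate separates the colors up to $\zeta n$ errors with probability at least $p$.*

**Proof:** Let $g$ be an affine function that is positive on the red points and negative on the blue points. With probability at least $3/4$, a sample $R$ of suitable constant size $r>d$ is a $(\zeta/2)$-net for the ranges $\{fg<0\}$, where $f$ is affine.

The affine functions $f$ with $fg\ge0$ on $R$ form a nonzero pointed cone. An extreme ray of this cone gives an $f$ that vanishes at $d$ points of $R$. If $R$ is a net, the corresponding candidate makes at most $\zeta n/2+d$ errors. So we may take $p=1/\big(2\binom rd\big)$. □

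## 3 The Gini Index is Costly from 3 Dimensions On

**Theorem 3.1:** *Let $d\ge3$ and $0<\theta<\theta_d$. There is a $k_0$ such that, for the Gini index, $T(n,k)\ge(n/k)^\theta$ for all $k\ge k_0$ and $n\ge2$.*

The bad input is recursive. It contains $m$ copies of a smaller bad input, and these hold all the blue points. Red points on a tiny moment curve supply many candidates that cut off one copy. Further red points make it unlikely that a competitive candidate cuts off many copies at once. The greedy method therefore separates the copies from one another, and then does the same inside each.

Fix $\theta'\in(\theta,\theta_d)$ and choose the following parameters:

- $D$ is the power of 2 with $D^u\le k<(2D)^u$;
- $m=2^L$ is the largest power of 2 that is at most $D^{\theta'}$;
- $\Lambda=\ln^2k$.

Asymptotic notation in this section refers to $k\to\infty$, and implied constants depend only on $d$. Since $\theta'<\theta_d<1/4$,
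$$\Lambda m^3=o(D)\qquad\text{and}\qquad k\,(\Lambda m^2/D)^d=o(1/m). \tag{3}$$
The second estimate amounts to $\theta'(2d+1)<\ell$.

### 3.1 The Skeleton

Write $(x,y,z)$ for the coordinates $(x_{d-1},x_d,x_{d-2})$. Let $E$ be the 3-space in which all other coordinates vanish. A triple denotes a point of $E$. For $1\le j\le m$ define
$$F_j=y-2jx+j^2z,\qquad c_j=(j,\ j^2-\tfrac12,\ 1),\qquad J=(0,\ m^2+1,\ -1).$$
Then $F_j(c_{j'})=(j-j')^2-\frac12$, which is negative exactly when $j'=j$. Also $F_j(J)>0$.

Take a $d$-simplex in $\{z>0\}$ with all the $c_j$ in its interior. Shrink it toward $J$ until it lies in $\{-1<z<1\}$ and every $F_j$ is positive on it. Call the result $\Sigma$. Its interior meets every segment $Jc_j$. Fix a point $q\in E$ interior to $\Sigma$.

For $1\le r\le L$ put $\sigma_r=m/2^r$ and
$$V_r=\{(a,\ a^2+1,\ 1-\kappa_r):a=0,\sigma_r,2\sigma_r,\dots,m\},$$
where $\kappa_r>0$ is still to be chosen. Let $V_{L+1}$ consist of the origin.

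Project $\operatorname{conv}V_r$ to the $(x,y)$-plane. The upper boundary of the projection is $y=mx+1$, and its lower boundary satisfies $y\le x^2+1+\sigma_r^2/4$. The midpoint of $c_j$ and $c_{j'}$ has $y=x^2+(j-j')^2/4-\frac12$ and $y<mx+1$. So if $|j-j'|\ge3\sigma_r$, this midpoint projects into the interior of the polygon.

We can therefore choose $m^{-2}>\kappa_L>\dots>\kappa_1$, in this order, so that the following holds.

> (∗) If $|j-j'|\ge3\sigma_r$ and $v\in V_{r+1}$, then the segment from $v$ to the midpoint of $c_jc_{j'}$ crosses the relative interior of $\operatorname{conv}V_r$.

Let $V$ consist of $V_1,\dots,V_L$ and the vertices of $\Sigma$. Every $F_j$ is positive on $V$, and $|V|\le4m$ for large $k$. Put $w(v)=3\sigma_r$ for $v\in V_{r+1}$ with $1\le r<L$, and put $w(v)=m$ for the remaining points of $V$. Then
$$\sum_{v\in V}w(v)^2=O(m^2). \tag{4}$$

**Lemma 3.2:** *There is a $\delta>0$ with the following property. Let $f$ be an affine function with unit gradient such that $f\ge-\delta$ on $V$, and let $I=\{j:f(c_j)\le\delta\}$. Then*

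(a) *$f(q)>\delta$;*

(b) *if $f(J)\le\delta$, then $I$ is empty;*

(c) *if $f(0)\le\delta$, then $|I|\le3$;*

(d) *if $f(v)\le\delta$ for some $v\in V$, then $|I|\le w(v)$.*

**Proof:** First take $\delta=0$. Then $f$ is positive in the interior of $\Sigma$, which gives (a) and (b).

For (c) and (d), suppose that $f(v)\le0$ for some $v\in V_{r+1}$, and that $I$ contains two indices at distance at least $3\sigma_r$. By (∗), $f\le0$ at a relative interior point of $\operatorname{conv}V_r$. As $f\ge0$ on $V_r$, it vanishes on the plane of $V_r$. But $f\le0$ at points of $E$ on both sides of that plane. So $f$ vanishes on $E$, contrary to (a). Hence $|I|\le3\sigma_r$. This proves (c) and (d), the cases with $w(v)=m$ being trivial.

Now suppose that the lemma failed for a sequence $\delta\to0$. The offending functions would have bounded coefficients. A subsequence would converge to a counterexample for $\delta=0$. □

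### 3.2 The Point Sets

We construct sets $S_0,S_1,\dots$ and radii $\varepsilon_0,\varepsilon_1,\dots>0$. The set $S_i$ has $m^i$ blue points, all on the hyperplane $z=1$. Its red points lie in $\{-1<z<1\}$, so it is separable.

Call a set *$i$-admissible* if it is in general position and arises from $S_i$ by moving each point at most $\varepsilon_i$ and adding at most $|S_i|$ *extra* red points within $\varepsilon_i$ of $J$. The extra points account for what a copy brings along when it is cut off. We always take $\varepsilon_i$ small enough to preserve separability.

Let $S_0$ have one blue point and $4d-1$ red points. Given $S_{i-1}$, with $N=|S_{i-1}|$, we form $S_i$ from three kinds of parts.

*Copies.* Let $A_j$ be the invertible affine map that sends $J$ to the origin and acts on the hyperplane $z=1$ as a homothety with center $c_j$ and very small ratio. Copy $j$ is $A_j(S_{i-1})$. Each of its points has the form $\lambda p$, with $p$ as close to $c_j$ as we wish. The factor $\lambda\in(0,1]$ does not depend on the ratio, and it equals $1$ exactly for the blue points.

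*Needles.* For each $v\in V$ we place $DN/m$ red points on the segment $vq$, very close to $v$. Points on rays from a common center are a known way to make unbalanced hyperplanes scarce [1].

*The curve.* We place red points $\mu\,(t,t^2,\dots,t^d)$, with $\mu>0$ very small. *Window $0$* consists of $DN$ such points with $t$ very close to $0$. For $1\le j\le m$, *window $j$* consists of $DN/m$ such points with $t$ very close to $j$.

Altogether $|S_i|\le7DN$.

**Lemma 3.3:** *The small quantities can be chosen so that every $i$-admissible set has the following properties, where $f$ denotes any affine function with unit gradient.*

(P1) *The blue points of copy $j$ are within $\delta$ of $c_j$. The needle of $v$ is within $\delta$ of $v$, and the extra points are within $\delta$ of $J$.*

(P2) *If $f$ vanishes at a curve point, then $f(0)\le\delta$. If in addition $f\le0$ at a point of copy $j$, then $f(c_j)\le\delta$.*

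(P3) *If $f(q)>\delta$ and $f$ vanishes at a needle point, then $f<0$ at all points of that needle farther from $q$.*

(P4) *Take two points of window $j\ge1$ and $d-2$ points of window $0$, with parameters $t_1,\dots,t_d$. One open side of their hyperplane contains exactly copy $j$ and the curve points whose parameter satisfies $\prod_e(t-t_e)<0$.*

(P5) *The map $A_j^{-1}$ sends copy $j$, together with any $N$ or fewer curve points, to an $(i-1)$-admissible set.*

**Proof:** We choose first the homothety ratio and the needles, then the windows, then $\mu$, and finally $\varepsilon_i$. Properties (P1) and (P5) are then immediate.

Property (P2) follows from the identity $\lambda f(p)=f(\lambda p)-(1-\lambda)f(0)$. Here $\lambda$ takes finitely many positive values, and $|f(0)|$ is as small as we wish.

Before the points are moved, a needle point beyond $p$ has the form $p+\lambda(p-q)$ with $\lambda>0$. If $f(p)=0$ and $f(q)>\delta$, then $f<-\lambda\delta$ there. This margin gives (P3) for small $\varepsilon_i$.

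For (P4), write $\prod_e(t-t_e)=\sum_{e=0}^da_et^e$. Before the points are moved, the hyperplane is the zero set of $\mu a_0+\sum_{e\ge1}a_ex_e$, and on the curve this function equals $\mu\prod_e(t-t_e)$. As the windows shrink, the polynomial tends to $(t-j)^2t^{d-2}$. Since $d\ge3$, the function tends to $F_j$. Now $F_j$ is negative on copy $j$, and positive on the other copies, on the needles and at $J$. These finitely many strict inequalities persist for small $\varepsilon_i$. □

### 3.3 One Split

Fix an $i$-admissible set with $i\ge1$. Call a subset $Q$ *healthy* if it contains at least half of every needle, at least half of every window, and at least $m/2$ entire copies. Then $DN\le|Q|\le14DN$. We examine the candidates at a node with a healthy set $Q$.

Let $h\in\{1,\Lambda\}$ and $g=\lfloor hN/(2d)\rfloor$. The polynomial in (P4) is negative on $u$ intervals. Of these, $\ell$ lie between consecutive roots, and for odd $d$ one more lies to the left of all the roots. Call a candidate as in (P4) *$h$-clean* if $Q$ contains all of copy $j$ and each of these intervals holds fewer than $g$ curve points of $Q$.

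One side of an $h$-clean candidate consists of copy $j$ and at most $ug+d\le hN$ curve points. That side has $\beta\ge1/m$ and $s\le2h/D\le\beta/2$. It is therefore the blue side, and by (1),
$$G\ \ge\ \Gamma_h:=\frac{D}{8hm^2}.$$

Conversely, suppose that a candidate has $G\ge\Gamma_h$ and that its blue side holds blue points from at most $w$ copies. Then $\beta\le2w/m$, so (1) gives $s\le32hw^2/D$. Thus
$$\text{its blue side has at most }448\,hw^2N\text{ points.} \tag{5}$$

**Lemma 3.4:** *A random candidate is $h$-clean with probability $\Omega(h^u/k)$.*

**Proof:** There are at least $m/2$ choices of $j$. For each, window $j$ offers $\Omega(gDN/m)$ pairs with fewer than $g$ points of $Q$ between them.

Divide what remains of window $0$ into $u-1$ nearly equal blocks of consecutive points. If $d$ is odd, take one of the first $g$ points of the first block. From each of the other blocks, or from every block if $d$ is even, take a pair with fewer than $g$ points between them. Each of these $\ell-1$ pairs can be chosen in $\Omega(gDN)$ ways.

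This gives $\Omega(g^u(DN)^\ell)$ clean subsets out of at most $(14DN)^d$. The ratio is $\Omega((h/D)^u)$, and $D^u\le k$. □

Call a candidate *strong* if $G\ge\Gamma_\Lambda$. Call a strong candidate *local* if it passes through a curve point.

**Lemma 3.5:** *The blue side of a local candidate meets at most three copies. A random candidate is strong but not local with probability $O((\Lambda m^2/D)^d)$.*

**Proof:** Write a strong candidate as $f=0$, where $f$ has unit gradient, $f\le0$ on the blue side, and $f\ge0$ on the other side. By (5) with $w=m$, and by (3), the blue side has fewer than $DN/(2m)$ points. Every needle therefore has a point on the other side. So $f\ge-\delta$ on $V$, and Lemma 3.2 applies. The first claim follows from (P2) and part (c).

The blue side contains a blue point, so $I$ is nonempty. By part (b), the candidate passes through no extra point.

Suppose that it passes through a point of the needle of $v$. By part (d) and (5), its blue side has at most $448\Lambda w(v)^2N$ points. By (P3), at most this many points of $Q$ lie farther out on that needle.

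Hence a strong candidate that is not local takes all its $d$ points from one fixed set, which consists of the copies and these outer ends of the needles. By (4), this set has $O(\Lambda m^2N)$ points, while $|Q|\ge DN$. □

**Lemma 3.6:** *At a node with a healthy set, the winner is local with probability $1-o(1/m)$. It is $1$-clean with probability $\Omega(1)$.*

**Proof:** By Lemma 3.4, some candidate is $\Lambda$-clean, and hence strong, except with probability $e^{-\Omega(\Lambda)}=o(1/m)$. By Lemma 3.5 and (3), all strong candidates are local, except with probability $o(1/m)$. This proves the first claim.

Call a candidate *small* if its blue side has at most $448\cdot9N=4032N$ points. Every $1$-clean candidate is small. A random candidate is small with probability $O(1/k)$, by Lemma 2.1, and $1$-clean with probability $\Omega(1/k)$. So with probability $\Omega(1)$, exactly one of the $k$ candidates is small, it is $1$-clean, and all strong candidates are local.

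In that event the clean candidate has $G\ge\Gamma_1$. Any other candidate with $G\ge\Gamma_1$ would be strong, hence local, hence small by Lemma 3.5 and (5). There is no such candidate, so the clean one wins. □

### 3.4 The Whole Tree

**Proof of Theorem 3.1:** Let $e_i$ be the infimum of the expected tree size over all $i$-admissible sets and all tie-breaking rules. Clearly $e_0\ge1$. Because every rule is allowed, the lower bound $e_i$ also applies to invertible affine images of $i$-admissible sets.

Let $i\ge1$. Start at the root, and follow the path that always takes the side opposite to the winner's blue side. A local winner removes at most $4032\Lambda N$ points and disturbs at most three copies. By (3), each of the first $\lfloor m/6\rfloor$ nodes on the path has a healthy set, provided that the earlier winners were local. By Lemma 3.6, this proviso holds with probability $1-o(1)$.

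At each such node the winner is $1$-clean with conditional probability $\Omega(1)$. By (P5), the subtree on its blue side then has expected size at least $e_{i-1}$. These subtrees are disjoint, so $e_i\ge\Omega(m)\,e_{i-1}$. None of the estimates depends on $i$. As $\theta'>\theta$, for large $k$ we obtain
$$e_i\ge(7D)^{i\theta},\qquad\text{while}\qquad|S_i|\le4d(7D)^i .$$

Since $u\ge2$, we may also assume that $k\ge28dD$. The theorem is trivial for $n\le k$. For $n>k$, take the largest $i$ with $4d(7D)^i\le n$, and move $S_i$ slightly into general position. Then $(7D)^i\ge n/k$, and so $T(n,k)\ge(n/k)^\theta$. □

The classes in $S_i$ are very unequal in size. For fixed $k$ this is not essential, by the following modification.

Tilt the hyperplane $z=-1$ slightly about $J$, so that $S_i$ stays on one side. Add $|S_i|$ extra red points near $J$ that span only hyperplanes very close to the tilted one. Then add blue points on its other side, in the region $z>1$, until the classes are equal. With probability bounded below in terms of $d$ and $k$, all candidates at the root are spanned by the extra points, and then one child is $i$-admissible. So the expected size is $\Omega(n^\theta)$ for infinitely many balanced inputs, with a constant depending on $k$.

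## 4 Upper Bounds for the Gini Index and Entropy

**Theorem 4.1:** *Let $d\ge2$. Let $\theta>\theta_d$ for the Gini index, or $\theta>0$ for entropy. There are constants $k_0$ and $n_0$, depending only on $d$ and $\theta$, such that $T(n,k)\le n_0n^\theta$ for all $k\ge k_0$ and all $n$.*

We may assume that $\theta<1/2$. Write $\theta=\tau+\eta$ with $\eta>0$, where $\tau>\theta_d$ for the Gini index and $\tau>0$ for entropy. At each node we name the colors so that blue is the minority.

We will charge a split about $s^\tau$ for opening a subproblem, and credit it about $\beta$ for removing blue points from the other side. Put
$$\psi=2s^\tau-\eta\beta/2 .$$
The key point is that the credit exceeds the charge on average above *every* high threshold on the score.

**Lemma 4.2:** *There is a $\Gamma_0$, depending only on $d$, $\tau$ and $\eta$, such that at every node a random candidate satisfies*
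$$\mathbb E\big[\psi\cdot\mathbf 1(\text{score}\ge\Gamma)\big]\le0\qquad\text{for all }\Gamma\ge\Gamma_0 .$$

**Proof:** Call a candidate *thin* if $\beta<8s^\tau/\eta$. Every other candidate has $\psi\le-\eta\beta/4$. So there is nothing to prove unless some thin candidate has score at least $\Gamma$.

For entropy, (2) shows that a thin candidate has
$$H\le1+\frac8\eta\,s^\tau\ln\frac1s\le1+\frac8{\eta\tau}.$$
It suffices to take $\Gamma_0$ larger than this.

For the Gini index, (1) shows that a thin candidate with $G\ge\Gamma$ has $\Gamma s\le\beta^2<64s^{2\tau}/\eta^2$. Hence
$$s\le s_*:=\Big(\frac{64}{\eta^2\Gamma}\Big)^{1/(1-2\tau)} .$$
By Lemma 2.1, such candidates contribute at most
$$2Cs_*^{\tau+u}=O\big(\Gamma^{-(\tau+u)/(1-2\tau)}\big)=o(\Gamma^{-d})$$
to the expectation, as $\Gamma\to\infty$. The last step uses $(\tau+u)/(1-2\tau)>d$, which is equivalent to $\tau>\theta_d$.

The existence of one such candidate also bounds $\rho$. We have $\Gamma\le\beta^2/s\le\beta/\rho$, so $\rho\le8s_*^\tau/(\eta\Gamma)=o(1/\Gamma)$. For large $\Gamma$, Lemma 2.2 therefore applies with $t=1/(4(d+1)^2\Gamma)$.

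That lemma gives, with probability $\Omega(\Gamma^{-d})$, a candidate with $\beta\ge1/(d+1)$ and $s\le t$. By (1) such a candidate has $G\ge\Gamma$, and for large $\Gamma$ it is not thin. These candidates contribute $-\Omega(\Gamma^{-d})$, which outweighs the thin ones. All implied constants depend only on $d$, $\tau$ and $\eta$. □

**Proof of Theorem 4.1:** For a set $P$ with $b$ points of its minority color, put $\Phi(P)=|P|^\tau b^\eta$. Then $\Phi(P)\le|P|^\theta$, and $\Phi(P)\ge1$ if $P$ has both colors.

We claim that there are $n_0$ and $k_0$ with the following property. If $P$ has both colors, $|P|\ge n_0$ and $k\ge k_0$, then the sides $P'$ and $P''$ of the winner satisfy
$$1+\mathbb E\,[\Phi(P')+\Phi(P'')]\le\Phi(P). \tag{6}$$
A set of fewer than $n_0$ points has a tree of size less than $n_0$. Induction on $|P|$ then bounds the expected size by $n_0\Phi(P)$, which proves the theorem.

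To prove (6), note that by (1) or (2) there is a $t_0>0$ such that $\beta\ge1/(d+1)$ and $s\le t_0$ force a score of at least $\Gamma_0$. Take $t_0<1/(d+1)$ and put $\rho_0=t_0/C$.

*Case 1: $\rho\le\rho_0$.* The blue side of a split has potential at most $s^\tau\Phi(P)$. The other side has potential at most $(1-\beta)^\eta\Phi(P)\le(1-\eta\beta)\Phi(P)$. Also $1\le s^\tau\Phi(P)$, because $s|P|\ge1$. It therefore suffices to show that the winner satisfies
$$\mathbb E\,[2s^\tau-\eta\beta]=\mathbb E\,\psi-\frac\eta2\,\mathbb E\,\beta\le0. \tag{7}$$

Let $Z$ be the score of a single random candidate. Relative to the distribution of that candidate, the winner has density $W(Z)$, where
$$W(x)=\sum_{i=1}^k\Pr[Z<x]^{i-1}\Pr[Z\le x]^{k-i}.$$
This function is nondecreasing. On the finite set of possible scores, $W(x)\mathbf 1(x\ge\Gamma_0)$ is thus a nonnegative combination of the functions $\mathbf 1(x\ge\Gamma)$ with $\Gamma\ge\Gamma_0$. By Lemma 4.2, winners of score at least $\Gamma_0$ contribute at most $0$ to $\mathbb E\,\psi$.

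By Lemma 2.2, the winner has a smaller score with probability at most $(1-ct_0^d)^k$. Since $\psi\le2$,
$$\mathbb E\,\psi\le2(1-ct_0^d)^k .$$
On the other hand, Lemma 2.1 shows that with probability at least $1/2$ all $k$ candidates have $s>1/(2Ck)$. So the winner has $\mathbb E\,\beta\ge\mathbb E\,s\ge1/(4Ck)$. This gives (7) for all large $k$.

*Case 2: $\rho>\rho_0$.* Let $\varphi(x)$ be the impurity of a set whose minority proportion is $x\in[0,\frac12]$. For both measures $\varphi$ is continuous, concave and increasing, with $\varphi(0)=0$ and $\varphi(x)\ge x$. Choose $\zeta>0$ with $\varphi(\zeta)\le8^{-1/\eta}\rho_0$.

By Lemma 2.3, if $n_0$ and $k_0$ are large, then with probability at least $7/8$ some candidate makes at most $\zeta|P|$ errors. By concavity its weighted impurity is at most $\varphi(\zeta)$, and so is that of the winner. Each side of the winner then has at most $\varphi(\zeta)|P|$ minority points, and hence potential at most $\Phi(P)/8$.

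In every event the two potentials sum to at most $2\Phi(P)$. Their expected sum is therefore at most $\Phi(P)/2$, and (6) follows once $n_0^\tau\ge2$. □

The table summarizes Theorems 3.1 and 4.1, for fixed $d$ and for $k\to\infty$ with $k=n^{o(1)}$.

| Impurity Measure | Dimension | Worst-Case Expected Size on Separable Data |
|---|---|---|
| Gini index, twoing | $d\ge3$ | $n^{\lfloor d/2\rfloor/(2d+1)+o(1)}$ |
| Gini index, twoing | $d=2$ | at most $n^{1/5+o(1)}$ |
| Entropy | $d\ge2$ | $n^{o(1)}$ |

We have not determined the exponent of the Gini index in the plane. Our construction needs many points in convex position inside the separating hyperplane, so it begins at $d=3$. We also leave open whether hill-climbing from the random candidates removes the gap between the two measures.
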